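# Multi-Level Fine-Tuning of Convolutional Networks: The Price of Translation Equivariance When Training Data Come from Coarse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Level Fine-Tuning (MLFT), proposed by Li, Fan, and Ying, learns a solution map from many coarse-grid samples and a few fine-grid samples. We show that its saving can disappear when the network is translation equivariant and the inputs are stationary. A coarse solver commutes only with coarse shifts, so such a network sees its aliasing error as label noise.

For a model class with finitely many input parameters, continuous translations, and independent samples, we determine the cost of root mean square error $\varepsilon$ up to logarithms. Suppose that learning from exact labels takes $\varepsilon^{-p}$ samples and that one accurate solve costs $\varepsilon^{-\rho}$. The cost exponent is $\max(p,\rho)$ for unrestricted learners and $p+\rho$ for single-level learners. For equivariant models trained through an invariant loss, it is $\max\{\rho,\,p+\min(\rho,2)\}$. This holds among linear methods for every aliasing profile, and among all methods, including feature learning, for profiles with a regular distribution. For MLFT with a stationary kernel of polynomial spectral decay, the exponent is at least $p+\rho$.

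The last result comes from a bound on how slowly fine-tuning erases memorized noise, which also holds for individual problems on finite grids. We apply it to the Neural Tangent Kernel of a two-layer ReLU network with full-width filters, and to standard solvers for the Burgers and heat equations.

## 1 Introduction

### 1.1 Background

#### 1.1.1 Learning from coarse and fine solvers

A surrogate for the solution map of a partial differential equation is trained on solver outputs, and producing them often costs more than the training. MLFT [1] lowers this cost with one network that lives on the finest grid. At level $l$ it draws $M_l$ fresh inputs and labels them with a map $f_l$. This map restricts the input to a grid of step $h_l$, solves there, and interpolates back. The network is trained until it fits these labels and then moves to the next level.

The analysis in [1] assumes that every $f_l$ lies in the reproducing kernel Hilbert space (RKHS) of the Neural Tangent Kernel (NTK). For two levels it leads to an error estimator of the form

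$$
\hat g=\frac{A_2}{\sqrt{M_2}}\Big(B+\frac{A_1}{\sqrt{M_1}}\Big). \tag{1.1}
$$

According to (1.1), more coarse data always helps, and fine-tuning removes whatever error the coarse level leaves. We ask how much of the budget can be saved when the network is convolutional.

#### 1.1.2 Coarse solvers break the symmetry

Consider the periodic Burgers equation. Let the initial value be a mean-zero sawtooth with a unit jump at a uniformly random point $s$. Sample it on a grid of step $h$ and run any conservative scheme. The exact solution has mean zero, whereas the computed solution has mean

$$
h\big(\{s/h\}-\tfrac12\big), \tag{1.2}
$$

where $\{\cdot\}$ is the fractional part.

The solution map commutes with translations and the input law is invariant, so a convolutional network is a natural choice. However, its loss is unchanged when an input and its label are shifted together. The input therefore no longer tells it where the jump lay relative to the grid, and (1.2) acts as random noise. In particular, $f_l$ is not in the RKHS.

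#### 1.1.3 Three cost exponents

Section 3.3 defines a class of problems whose solver errors contain a term like (1.2), with a general periodic profile. Let $\varepsilon^{-p}$ be the number of exact samples needed for root mean square error $\varepsilon$, and let $\varepsilon^{-\rho}$ be the cost of a solve of that accuracy. With continuous translations and independent inputs, the exponents of the budget on this class are as follows.

| Learner | Exponent |
|---|---|
| Unrestricted | $\max(p,\rho)$ |
| Equivariant model, best linear training, any profile | $\max\{\rho,\ p+\min(\rho,2)\}$ |
| Equivariant model, best training through an invariant loss, regular profile | $\max\{\rho,\ p+\min(\rho,2)\}$ |
| Single level | $p+\rho$ |
| MLFT, stationary kernel with polynomial spectrum | at least $p+\rho$ |

For $p=3/2$ and $\rho=3$, the three values are $3$, $7/2$, and $9/2$. Imposing a true symmetry of the target thus costs a power of $1/\varepsilon$, and fitting the labels exactly costs another. When $\rho\le2$ and the profile is regular, no optimizer or regularizer gives an equivariant network a better exponent than single-level training.

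### 1.2 Related work

Multi-level Monte Carlo [2] has been carried over to regression networks [3], polynomial least squares [4], and kernel interpolation [5]. The exponent $\max(p,\rho)$ is of the kind found in [4, 5], where the approximation space is assumed to resolve the differences between solvers. We study what remains possible when a symmetry of the model rules this out. A recent empirical study of multi-fidelity savings is [6].

Equivariance improves generalization when the regression function has the symmetry [7]. When the labels lack it, an equivariant model can fit only their average over each orbit [8]. Averaging over shifts to suppress grid artifacts goes back to cycle spinning [9], and surrogates can be more accurate than the solver that trained them [10]. In our setting the target has the symmetry exactly and the cheaper solvers do not. To our knowledge, the resulting cost has not been determined before.

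Kernel interpolation of noisy labels in fixed dimension is inconsistent for the Laplace kernel and related kernels [11, 12]. Those results concern one round of training. Our bound survives later rounds of kernel fine-tuning, even with exact labels. For linear models, it is observed in [13] that fine-tuning removes a discretization error only in the directions covered by the new labels. Here we must show that the noise occupies many directions that the new samples miss.

Our minimax lower bounds use Assouad's method [14]. Our upper bounds adapt the randomized approximation scheme of Wasilkowski and Woźniakowski, as refined by Krieg [15].

### 1.3 Contribution

1. We find the spectrum of a ReLU convolutional NTK on a family of sawtooth inputs, uniformly in the finest grid (Section 3.1).
2. We bound from below the aliasing noise that remains after kernel fine-tuning (Section 3.2).
3. We prove the exponents in the table (Section 3.3).
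4. We give two concrete solvers for which at least half of the samples of MLFT must come from grids of essentially the final resolution (Section 4).

## 2 Setting

### 2.1 Levels and data

Let $\mathbb T=\mathbb R/\mathbb Z$. The network works on $G$, the uniform grid in $\mathbb T$ with $N$ nodes, where $N$ is a power of two. We also allow $N=\infty$, meaning $G=\mathbb T$ and $1/N=0$. All measures are normalized. We write $\mathcal U=L^2(G)$ and $(S_su)(x)=u(x-s)$.

The input is $v=S_sw_a$, where $(a,s)$ is uniform on $\mathbb T^D\times G$ and is determined by $v$. Thus $a$ is the shape of the input and $s$ is its position. We write every map $f$ in the moving frame,

$$
f(a,s):=S_{-s}f(S_sw_a)\in\mathcal U .
$$

A map is equivariant exactly when $f(a,s)$ does not depend on $s$. The target $F$ is equivariant. It is the finest-grid solver if $N<\infty$, and the exact solution map if $N=\infty$.

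Level $l\ge1$ has step $h_l=2^{-l}\ge1/N$, and one evaluation of $f_l$ costs $t_l=h_l^{-\gamma}$, with $\gamma>0$. As in [1], every sample has a fresh independent input. The error of a trained model $\hat f$ is

$$
g=\big(\mathrm E\,\|\hat f-F\|^2\big)^{1/2},
$$

with the norm of $L^2(\mathbb T^D\times G;\mathcal U)$ and the expectation over training. This is the root mean square version of the testing error in [1].

The positive constants $c,C$ may depend on $D$ and on the parameters in our assumptions. They never depend on $N$, $\varepsilon$, or the sample numbers.

### 2.2 Learners

A *learner with budget $T$* requests samples one at a time and returns a map $\hat f$. It may be randomized and may choose levels adaptively, but it never spends more than $T$. We distinguish three restrictions.

- A *single-level* learner uses one level, fixed in advance.
- A *grid-blind* learner sees the level, the shape $a$, and the label $f_l(a,s)$, but is not given $s$.
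- A grid-blind learner is *linear* if its sample numbers are fixed in advance and its output is affine in the labels, given the shapes and its internal randomness.

If a network $\mathsf{NN}_\theta$ is equivariant for all $\theta$, then

$$
\|f_l(S_sw_a)-\mathsf{NN}_\theta(S_sw_a)\|=\|f_l(a,s)-\mathsf{NN}_\theta(w_a)\|,
$$

and likewise for any translation-invariant loss. Hence every procedure that uses the samples only through such losses is grid-blind. This covers any depth, width, and filter size. It also covers Adam, weight decay, freezing, replay, and early stopping on validation samples. In the NTK regime, gradient descent on the squared loss with preset hyperparameters is linear.

### 2.3 Multi-Level Fine-Tuning algorithm

We call a kernel $\Theta$ *stationary* if, in the moving frame, its entry for shapes $a,a'$ and output locations $x,x'$ is $k(a-a',x-x')$, where

$$
k(a,x)=\sum_jk_j(a)e^{2\pi ijx},\qquad k_j(a)=\sum_{m\in\mathbb Z^D}c_{j,m}e^{2\pi im\cdot a}.
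$$

Here $j$ runs over the frequencies of $G$, and the coefficients $c_{j,m}$ are positive and summable.

Such a kernel acts on outputs by convolution, so their Fourier modes are trained separately. Let a superscript $j$ denote the $j$th mode. In the NTK regime [16], level $l$ of MLFT adds the minimum-norm interpolant of the residual [1, Section 3]:

$$
\hat f_l^{\,j}=\hat f_{l-1}^{\,j}+\sum_{i=1}^{M_l}\big(f_l^j(a_i,s_i)-\hat f_{l-1}^{\,j}(a_i)\big)\ell_i,
\qquad
\ell_i=\sum_{i'}k_j(\cdot-a_{i'})(K^{-1})_{i'i}. \tag{2.1}
$$

The matrix $K=(k_j(a_i-a_{i'}))_{i,i'}$ is almost surely invertible. The initialization $\hat f_0$ is equivariant and independent of the data. The numbers $L$ and $M_1,\dots,M_L\ge0$ are fixed in advance, and the output is $\hat f_L$. For $N=\infty$ we take (2.1) as the definition and compute $g\in[0,\infty]$ by Parseval's identity.

## 3 Analysis

The theorems of this section are proved in Appendix A.

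### 3.1 Neural Tangent Kernel

Write $\langle m\rangle=1+|m|_\infty$. We need polynomial spectral decay in just one output mode.

**Assumption (S) at mode $j$.** There are constants $A\ge1$ and $1<\alpha'\le\alpha$, and a positive function $\lambda$ on $[1,\infty)$, such that $y^{\alpha'}\lambda(y)$ is nonincreasing, $y^\alpha\lambda(y)$ is nondecreasing, and

$$
A^{-1}\lambda(\langle m\rangle^D)\le c_{j,m}\le A\,\lambda(\langle m\rangle^D).
$$

Our concrete input is a sawtooth whose first $D$ modes have random phases:

$$
w_a(x)=\sum_{1\le r<N/2}\frac{\sin2\pi(rx+a_r)}{\pi r},\qquad a_r:=0\ \text{ for }r>D. \tag{3.1}
$$

Our concrete network has two layers, $\mathsf C$ channels, and filters $W_i$ that span the period:

$$
\mathsf{NN}(v)(x)=b_0+\mathsf C^{-1/2}\sum_{i=1}^{\mathsf C}\eta_i\max\{0,\langle W_i,S_{-x}v\rangle+b_i\}.
$$

All parameters are trained, and they start as standard Gaussians (white noise on $L^2(G)$ for the filters). The arc-cosine formulas [17] give the infinite-width NTK

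$$
k=1+\frac{R^2}{2\pi}\Big(\pi z+2z\arcsin z+\sqrt{1-z^2}\Big),\qquad
z(a,x)=\frac1{R^2}\Big(1+\sum_{1\le r<N/2}\frac{\cos2\pi(rx+a_r)}{2\pi^2r^2}\Big). \tag{3.2}
$$

Here $R^2=1+\|w_a\|^2\le13/12$ does not depend on $a$.

**Theorem 3.1.** *Let $N\le\infty$ be sufficiently large in terms of $D$. Then the kernel (3.2) is stationary, and for $|j|\le1$,*

$$
c_{j,m}\asymp\langle m\rangle^{-D-3}+N^{-1}\langle m\rangle^{-D-1}.
$$

*The upper bound holds for all $j$, and the constants depend only on $D$. In particular, (S) holds at $j=0,1$ with $\alpha=1+3/D$ and $\alpha'=1+1/D$, uniformly in $N$.*

### 3.2 Persistence of the coarse grid

We measure the aliasing of level $l$ in mode $j$ by

$$
\sigma_l^2=\inf_a\operatorname{Var}_s f_l^j(a,s).
$$

Let $\bar M_l=M_l+\dots+M_L$ be the number of samples from level $l$ onward.

**Theorem 3.2.** *Let the kernel be stationary and satisfy (S) at mode $j$. For every target, all solvers, and every level with $M_l\ge1$, the error of MLFT satisfies*

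$$
g\ \ge\ c\,\sigma_l\Big(\frac{M_l}{\bar M_l}\Big)^{\alpha-1/2}, \tag{3.3}
$$

*where $c$ depends only on $D,A,\alpha,\alpha'$. The bound remains true if each level after $l$ adds an arbitrary combination of the kernel sections at its own inputs.*

The last sentence covers ridge regularization and early stopping in the later levels.

With two levels and $M_1\ge M_2$, the theorem gives $g\ge c\sigma_1$, however large $M_2$ is. So if $\sigma_1>0$, no expression of the form (1.1) bounds $g$. With many levels, (3.3) limits the share of each coarse level.

**Corollary 3.3.** *Assume in addition that $\sigma_l\ge c_0h_l^\beta$, with $c_0,\beta>0$, for every level in use with $h_l>2/N$. If $g\le\varepsilon$, then at least half of all samples come from levels with*

$$
h_l\le\max\{C\varepsilon^{1/\beta},\,2/N\}.
$$

*Proof.* For $h_l>2/N$, inequality (3.3) gives

$$
M_l/\bar M_1\le(C\varepsilon/h_l^\beta)^{1/(\alpha-1/2)}.
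$$

Sum over those of these levels that have $h_l^\beta>B\varepsilon$. The sum is geometric and at most $CB^{-1/(\alpha-1/2)}$, which is below $1/2$ for a large constant $B$. ∎

### 3.3 Budget complexity

In this subsection $N=\infty$. Fix $\nu>D/2$ and $\beta>0$. Let $\mathcal H$ be a normed space of maps $\mathbb T^D\to\mathcal U$ with two properties:

- It embeds continuously in the Sobolev space $H^\nu(\mathbb T^D;\mathcal U)$.
- On maps whose values are constant functions, it coincides with $H^\nu(\mathbb T^D)$, with an equivalent norm.

The Sobolev space itself qualifies. By Theorem 3.1, so does the RKHS of (3.2), with $\nu=(D+3)/2$.

A *profile* is a bounded $1$-periodic function $\xi$ with mean zero and variance one. The class $\mathcal P_\xi$ consists of all targets and solvers such that

$$
f_l(a,s)=\bar f_l(a)+\xi(s/h_l)\,\tilde f_l(a),\qquad
\|F\|_{\mathcal H}\le1,\quad
\|\bar f_l-F\|_{\mathcal H}\le h_l^\beta,\quad
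\|\tilde f_l\|_{\mathcal H}\le h_l^\beta .
$$

The solver error thus has a systematic part and an aliasing part, both of order $\beta$. Set

$$
p=D/\nu,\qquad \rho=\gamma/\beta .
$$

The *affinity* of two probability laws $P,Q$ is $\int\sqrt{dP\,dQ}$. We say that $\xi$ has *order* $q\in(0,2]$ if, for uniform $s$ and all real $y$, the laws of $\xi(s)$ and $\xi(s)+y$ have affinity at least $1-C|y|^q$.

The normalized sawtooth from (1.2) has a uniform law, so it has order $1$. We call a profile of order $2$ *regular*. Any profile whose law has a density with a Lipschitz square root is regular. An example of such a density is one arch of $\cos^2$.

For a given type of learner, let $T(\varepsilon)$ be the least budget that guarantees $g\le\varepsilon$ throughout $\mathcal P_\xi$. The type *has exponent* $e$ if, for all small $\varepsilon$,

$$
c\,\varepsilon^{-e}\le T(\varepsilon)\le C\varepsilon^{-e}\log^C(1/\varepsilon).
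$$

**Theorem 3.4.** *Let $N=\infty$, and let $\xi$ be any profile.*

*(a) Unrestricted learners have exponent $\max(p,\rho)$.*

*(b) Single-level learners have exponent $p+\rho$.*

*(c) Linear grid-blind learners have exponent $\max\{\rho,\,p+\min(\rho,2)\}$.*

*(d) If $\xi$ has order $q$, then grid-blind learners need*

$$
T(\varepsilon)\ge c\,\varepsilon^{-\max\{\rho,\ p+\min(\rho,q)\}}.
$$

*In particular, they have the exponent in (c) whenever $q\ge\min(\rho,2)$.*

*(e) MLFT with a stationary kernel satisfying (S) at mode $0$ needs $T(\varepsilon)\ge c\,\varepsilon^{-p-\rho}$, whatever levels and sample numbers it uses.*

Each upper bound is attained by one model, trained from coarse to fine on fresh samples. In (c), the model averages the aliasing out. In (a), it has extra features $\xi(s/h_l)$ that represent the aliasing.

The proof also gives a second remedy. If each input may be moved to position $s=0$ before the solver is called, an equivariant model attains the exponent $\max(p,\rho)$.

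## 4 Examples

We now consider two fixed problems, on a finite or infinite finest grid. Both use the inputs (3.1) and the kernel (3.2). Write $n=1/h_l$, and assume $D<n<N/2$.

### 4.1 Viscous Burgers equation with pointwise restriction

Let the solution map send the initial value of $u_t+(u^2/2)_x=\kappa u_{xx}$ to its value at a fixed time. The solver restricts by pointwise sampling, runs a conservative scheme, and interpolates linearly. The splitting scheme used in [1] is conservative.

The scheme and the interpolation both preserve the spatial mean. Averaging (3.1) over $n$ nodes retains only the frequencies divisible by $n$. Therefore

$$
f_l^0(a,s)=-\sum_{1\le i<N/(2n)}\frac{\sin2\pi ins}{\pi in},
$$

where $i$ is the summation index. For $N=\infty$ this is (1.2). The terms are orthogonal on $G$, so the first one alone gives $\sigma_l\ge h_l/(\sqrt2\,\pi)$ in mode $0$.

### 4.2 Heat equation with average restriction

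The Burgers experiment in [1] restricts by cell averages, which preserve the mean. Aliasing can then appear in other modes. We verify this for $u_t=\kappa u_{xx}$, with average restriction, the stable explicit three-point scheme, and linear interpolation.

This solver is linear and commutes with coarse shifts. Hence

$$
f_l^1(a,s)=\mu_n\sum_{r\equiv1\ (\mathrm{mod}\ n),\ |r|<N/2}\hat w_a(r)\,\chi_n(r)\,e^{2\pi i(1-r)s}.
$$

Here $\chi_n$ is the multiplier of cell averaging, which satisfies

$$
|\chi_n(r)|\ge\frac{|\sin(\pi r/n)|}{|\pi r/n|}.
$$

The factor $\mu_n$ is the action of the scheme and the interpolation on the first mode. By consistency, $|\mu_n|$ tends to $e^{-4\pi^2\kappa t}$ as $n\to\infty$, uniformly in $N$, where $t$ is the terminal time.

The term $r=1-n$ is a nonconstant character of $G$ and is orthogonal to the other terms. It has $|\hat w_a(r)|\ge1/(2\pi n)$ and $|\chi_n(r)|\ge2/(\pi n)$. So $\sigma_l\ge c\,h_l^2$ in mode $1$, once $n$ is large enough.

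### 4.3 Consequences for the budget

Combining these computations with Theorems 3.1 and 3.2 and Corollary 3.3 gives the following.

**Corollary 4.1.** *Consider the problem of Section 4.1 with $\beta=1$, or that of Section 4.2 with $\beta=2$. There is an $n_0$, independent of $N$, such that the following holds when all grids in use have at least $n_0$ nodes. For every level with $M_l\ge1$ and $h_l>2/N$, the error of MLFT satisfies*

$$
g\ge c\,h_l^\beta\,(M_l/\bar M_l)^{1/2+3/D}.
$$

*If $g\le\varepsilon$, at least half of the samples have $h_l\le\max\{C\varepsilon^{1/\beta},2/N\}$.*

For example, let $N$ be finite and require $g\le N^{-\beta}$. Then half of the samples cost at least $cN^\gamma$ each. Generating all the samples on the finest grid would have increased the budget by only a constant factor, independent of $N$ and of the number of levels.

These results do not contradict the experiments in [1]. The jumps in its Burgers inputs are aligned with the grids, so that input law is not stationary. Its other two experiments use networks with subsampled branches, which are not equivariant under fine shifts. These two choices resemble the two remedies described after Theorem 3.4.

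## 5 Conclusion

For stationary inputs, an equivariant network turns the aliasing of coarse solvers into noise. On our model class, averaging this noise can cost a power of $1/\varepsilon$. Interpolating it with a kernel satisfying (S) forfeits the whole multi-level gain in the exponent. The gain returns if the model represents the grid or the inputs are aligned with it.

Several limits remain. The dimension $D$ is fixed, and the constants may be small when $D$ is large. Theorem 3.4 uses continuous translations and is a worst-case statement over a class, whereas Theorem 3.2 and Section 4 also cover fixed problems on finite grids. We do not treat methods that solve the same input on several grids, such as [3]. Finally, when $q<\min(\rho,2)$, the exponent of nonlinear grid-blind learners is only located between the values in (d) and (c).

## Appendix A. Proofs of theorems

### A.1 Proof of Theorem 3.1

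**Step 1: a random walk.** Expand (3.2) as $k=\sum_nd_nz^n$. The coefficients $d_0,d_1$ are positive, and the other odd coefficients vanish. The series of $\arcsin z$ and $\sqrt{1-z^2}$ give

$$
d_{2r+2}=\frac{R^2}{2\pi}\binom{2r}{r}4^{-r}\Big(\frac2{2r+1}-\frac1{2r+2}\Big)\asymp(r+1)^{-3/2}.
$$

Let $e_r$ be the $r$th unit vector of $\mathbb Z^D$, with $e_r=0$ for $r>D$. Then $z(a,x)$ is the characteristic function of a random step. The step equals $0$ with probability $R^{-2}$, and it equals each of $\pm(e_r,r)$ with probability $(2\pi rR)^{-2}$.

Let $P_n(m,j)$ be the law of the sum of $n$ independent steps, with $j$ taken modulo $N$ when $N<\infty$. Then

$$
c_{j,m}=\sum_nd_nP_n(m,j). \tag{A.1}
$$

**Step 2: the characteristic function.** For points of a torus, let $|\cdot|$ be the distance to $0$. We claim that

$$
1-z(a,x)\asymp|a|^2+|x|\qquad\text{on }\mathbb T^D\times G. \tag{A.2}
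$$

Split $R^2(1-z)$ into a head, with $r\le D$, and a tail, with $r>D$.

For the tail we use the identity

$$
\sum_{r\ge1}\frac{1-\cos2\pi rx}{2\pi^2r^2}=\frac{|x|(1-|x|)}2 .
$$

For $N=\infty$, the tail therefore equals $|x|/2-O(x^2)$. It is continuous and vanishes only at $x=0$. For finite $N\ge16$, the omitted terms $r\ge N/2$ total at most $1/(4N)$, which is at most $|x|/4$ at nonzero grid points. Treating small $|x|$ and the remaining $x$ separately, we find that the tail is comparable to $|x|$ for all large $N$.

The head is comparable to $\sum_{r\le D}|a_r+rx|^2$. It is thus at most $C(|a|^2+|x|^2)$ and at least $\max\{0,\,c|a|^2-C|x|^2\}$. Adding a small multiple of this lower bound to the tail proves (A.2).

Since $z\ge11/13$, it follows that

$$
e^{-C(|a|^2+|x|)}\le z\le e^{-c(|a|^2+|x|)} .
$$

**Step 3: local estimates.** For $n\ge1$ put $Q_n=n^{-D/2}(n^{-1}+N^{-1})$. Fourier inversion and Step 2 give

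$$
P_n(m,j)\le P_n(0,0)=\int z^n\asymp Q_n
$$

and

$$
P_n(0,0)-P_n(m,j)\le2\pi\int z^n\big(|m||a|+|j||x|\big)\le CQ_n\Big(\frac{|m|}{\sqrt n}+\frac{|j|}n\Big).
$$

Hence $P_n(m,j)\ge cQ_n$ for $n\ge C(\langle m\rangle^2+|j|)$. Summing (A.1) over the even $n$ in this range shows that every $c_{j,m}$ is positive. For $|j|\le1$ it gives the claimed lower bound.

For the upper bound, let $n\ge2$ and split the walk into two halves. If the walk ends at $(m,j)$, then one half moves at least $|m|/2$ in $\mathbb Z^D$. The steps in $\mathbb Z^D$ are bounded and centered, so by Hoeffding's inequality this has probability at most $Ce^{-c|m|^2/n}$. Given that half, the other half takes the required value with probability at most $CQ_n$. Therefore

$$
P_n(m,j)\le CQ_ne^{-c|m|^2/n}.
$$

Insert this in (A.1), and use $\sum_{n\ge1}n^{-b}e^{-c|m|^2/n}\le C\langle m\rangle^{2-2b}$ with $b=(D+5)/2$ and $b=(D+3)/2$. The terms $n\le1$ affect only $|m|\le1$. ∎

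### A.2 Proof of Theorem 3.2

The main step shows that the functions $\ell_i$ in (2.1) stay away from every subspace chosen independently of their nodes.

**Lemma A.1.** *Assume (S) at mode $j$. Let $1\le M\le\bar M$, and let $W\subset L^2(\mathbb T^D)$ be a fixed subspace of dimension at most $\bar M$. For independent uniform nodes $a_1,\dots,a_M$,*

$$
\mathrm E\sum_{i=1}^M\operatorname{dist}(\ell_i,W)^2\ge c\,(M/\bar M)^{2\alpha-1}.
$$

*Proof.* **Step 1: test functions orthogonal to $W$.** Let $V$ be the space of trigonometric polynomials with frequencies in a centered cube. Choose the cube so that $n=\dim V$ lies in $[2\bar M,\,2\cdot3^D\bar M]$. Put $U=V\cap W^\perp$ and $r=\dim U$. Then $r\ge n/2\ge\bar M$.

Let $\mathcal T$ be convolution with $k_j$. It preserves $V$, and by (S) its eigenvalues on $V$ are at least $c\lambda(\bar M)$. The singular value decomposition of $\mathcal T|_U$ gives an orthonormal basis $u_1,\dots,u_r$ of $U$ and orthonormal functions $\psi_1,\dots,\psi_r\in V$ with

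$$
\mathcal Tu_b=\tau_b\psi_b,\qquad \tau_b\ge c\lambda(\bar M).
$$

By (2.1), the vector $(\langle u_b,\ell_i\rangle)_i$ equals $\tau_bK^{-1}(\psi_b(a_i))_i$. Define the positive semidefinite matrix $\Gamma$ by $\Gamma_{ii'}=\sum_b\psi_b(a_i)\overline{\psi_b(a_{i'})}$. Since $U\perp W$,

$$
\sum_i\operatorname{dist}(\ell_i,W)^2\ge\sum_{i,b}|\langle u_b,\ell_i\rangle|^2\ge c\,\lambda(\bar M)^2\operatorname{tr}(K^{-2}\Gamma). \tag{A.3}
$$

**Step 2: $\Gamma$ is spread over many directions.** The squared moduli of any orthonormal basis of $V$ sum to $n$ at every point. Hence $\Gamma_{ii}\le n\le2r$. Orthonormality gives $\mathrm E\,\Gamma_{ii}=r$, and $\mathrm E|\Gamma_{ii'}|^2=r$ for $i\ne i'$. Since $M\le r$,

$$
\mathrm E\operatorname{tr}\Gamma=Mr,\qquad \mathrm E\|\Gamma\|_F^2\le2Mr^2+M^2r\le3Mr^2. \tag{A.4}
$$

**Step 3: $K$ has few large eigenvalues.** Order the frequencies $m$ by increasing $\langle m\rangle$. The $i$th one has $\langle m\rangle^D\asymp i$. Write $K=K'+K''$, where $K'$ comes from the first $\lfloor M/24\rfloor$ frequencies.

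Then $\operatorname{rank}K'\le M/24$. Also $K''\succeq0$ and $\operatorname{tr}K''=M\Lambda$, where $\Lambda$ is the sum of the remaining coefficients $c_{j,m}$. Assumption (S) gives $\Lambda\le CM\lambda(M)$.

At most $M/24$ eigenvalues of $K''$ exceed $24\Lambda$. By Weyl's inequality, the spectral projection $P$ of $K$ onto $(24\Lambda,\infty)$ has rank at most $M/12$.

**Step 4: conclusion.** By the Cauchy–Schwarz inequality and (A.4),

$$
\mathrm E\operatorname{tr}(P\Gamma)\le\sqrt{M/12}\,\sqrt{3Mr^2}=Mr/2 .
$$

Since $K^{-2}\succeq(24\Lambda)^{-2}(I-P)$, we obtain

$$
\mathrm E\operatorname{tr}(K^{-2}\Gamma)\ge\frac{Mr}{2(24\Lambda)^2}\ge\frac{c\,\bar M}{M\lambda(M)^2}.
$$

Combine this with (A.3) and the inequality $\lambda(\bar M)/\lambda(M)\ge(M/\bar M)^\alpha$. ∎

We now prove the theorem. Let $W$ be the span of the functions $k_j(\cdot-a)$, where $a$ runs over the shapes drawn after level $l$. Then $\dim W\le\bar M_l$, and $W$ is independent of the samples of level $l$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T^D)$ onto $W^\perp$. All later updates of mode $j$ lie in $W$, so

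$$
\|\hat f_L-F\|\ge\|\Pi(\hat f_l^{\,j}-F^j)\|.
$$

Condition on $\hat f_{l-1}$ and on the shapes of all levels. The labels $f_l^j(a_i,s_i)$ are then independent, and each has variance at least $\sigma_l^2$. By (2.1), $\Pi(\hat f_l^{\,j}-F^j)$ is a fixed function plus $\sum_if_l^j(a_i,s_i)\,\Pi\ell_i$. Its conditional mean square is therefore at least

$$
\sigma_l^2\sum_i\|\Pi\ell_i\|^2=\sigma_l^2\sum_i\operatorname{dist}(\ell_i,W)^2 .
$$

Take expectations, and apply Lemma A.1 conditionally on $W$. ∎

### A.3 Proof of Theorem 3.4: lower bounds

Let $\mathbf 1$ be the map whose value is always the constant function $1$, and put $c_0=1/\|\mathbf 1\|_{\mathcal H}$.

**Step 1: a fine level is needed.** Consider the two targets $F=\pm2\varepsilon\mathbf 1$, with $\tilde f_l=0$. Set $\bar f_l=0$ if $c_0h_l^\beta\ge2\varepsilon$, and $\bar f_l=F$ otherwise. For small $\varepsilon$, both problems lie in $\mathcal P_\xi$.

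A learner confined to the levels of the first kind receives the same data in both problems. It therefore has $g\ge2\varepsilon$ in one of them. So a successful learner must be able to afford a level with $t_l\ge c\varepsilon^{-\rho}$.

**Step 2: a hypercube of targets.** Fix a nonzero smooth function $0\le\varphi\le1$ supported in the open unit cube. Divide $\mathbb T^D$ into $n=r^D$ equal cubes, and let $\varphi_i$ be the rescaled copy of $\varphi$ on the $i$th cube. For $\omega\in\{0,1\}^n$, set

$$
F=\bar f_l=\theta\sum_i\omega_i\varphi_i\,\mathbf 1,\qquad \tilde f_l=c_0h_l^\beta\,\mathbf 1. \tag{A.5}
$$

The $H^\nu$ norm of $\sum_i\omega_i\varphi_i$ is at most $Cr^\nu$. This follows by differentiation for integer orders and by interpolation for the others. For small $\theta$, we can therefore take $n\asymp\theta^{-p}$ with all these problems in $\mathcal P_\xi$.

Suppose that the laws $P,Q$ of the learner's observations have affinity at least $1/2$ whenever their indices differ in one coordinate $i$. The Cauchy–Schwarz inequality then gives $\int\min(dP,dQ)\ge1/8$.

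For any output, the squared errors on the $i$th cube against the two targets sum to at least $\theta^2\|\varphi\|_2^2/(2n)$. Summing over $i$ and averaging over $\omega$, we find a problem with

$$
g^2\ge\theta^2\|\varphi\|_2^2/32 .
$$

Fix $\theta=6\varepsilon/\|\varphi\|_2$, so that this exceeds $\varepsilon^2$. A successful learner must then have affinity below $1/2$ for some pair of neighbors.

**Step 3: adaptive sampling.** Suppose that the laws of one sample of level $l$ under two neighbors have affinity at least $1-\eta t_l$, for every $l$. We claim that the observations of a learner with budget $T$ have affinity at least $1-\eta T$.

Fix the internal randomness, and use induction on $\lfloor T\rfloor$, which is possible because $t_l\ge1$. We may assume $\eta T\le1$. If the learner stops at once, the affinity is $1$. If it first requests level $l$, we condition on that sample. The affinity is then at least

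$$
(1-\eta t_l)\big(1-\eta(T-t_l)\big)\ge1-\eta T .
$$

This proves the claim. By Step 2, success requires $T>1/(2\eta)$. The same argument applies when every sample is charged unit cost.

**Parts (a) and (b).** A sample is identical under two neighbors unless its shape lies in the cube where they differ. Its affinity is therefore at least $1-1/n$. By Step 3 with unit costs, the budget must allow $n/2\ge c\varepsilon^{-p}$ samples. Together with Step 1, this proves the lower bounds in (a) and (b).

**Part (d).** A grid-blind learner observes $a$ and a constant function. Its value is that of $F(a)$ plus the noise $c_0h_l^\beta\xi(s/h_l)$, which is independent of $a$.

Put $\tau=\min(\rho,q)$. For two neighbors, one minus the affinity of this observation is at most

$$
\frac1n\min\big\{1,\ C(\theta/h_l^\beta)^q\big\}\le\frac Cn(\theta/h_l^\beta)^\tau\le\frac{C\theta^\tau}{n}\,t_l .
$$

The first inequality uses $\tau\le q$, and the second uses $\beta\tau\le\gamma$. Step 3 gives $T\ge cn\theta^{-\tau}\ge c\varepsilon^{-p-\tau}$. Step 1 supplies the other term of the maximum.

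**Part (c).** For a linear learner on the problems (A.5), $g^2$ depends on the independent variables $\xi(s_i/h_l)$ only through their means and variances. We may therefore replace them by standard Gaussians. A standard Gaussian and its shift by $y$ have affinity $e^{-y^2/8}\ge1-y^2/8$. So the proof of (d) applies with $q=2$.

**Part (e).** As shown for (a), MLFT needs $\bar M_1\ge c\varepsilon^{-p}$ samples. The problems (A.5) have $\sigma_l=c_0h_l^\beta$ in mode $0$. By Corollary 3.3, half of the samples cost at least $c\varepsilon^{-\rho}$ each. ∎

### A.4 Proof of Theorem 3.4: upper bounds

It suffices to obtain $g\le C\varepsilon$. Let $L$ be the first level with $h_L^\beta\le\varepsilon$, so that $L\asymp\log(1/\varepsilon)$.

**Step 1: the update.** Let $V$ be a finite-dimensional space of real functions of $\zeta=(a,s)$. Suppose that it has an orthonormal basis $(\phi_b)$ with $\sum_b\phi_b^2\le B$. Given $M$ fresh samples of level $l$, we update

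$$
\hat f\ \leftarrow\ \hat f+\sum_b\phi_b\cdot\frac1M\sum_{r=1}^M\phi_b(\zeta_r)\big(f_l(\zeta_r)-\hat f(\zeta_r)\big). \tag{A.6}
$$

This is the update of [15]. It is one gradient step on the squared loss, taken in the $\mathcal U$-valued coefficients of the $\phi_b$.

Start from $\hat f_0=0$. At level $l$, apply (A.6) successively with nested spaces $V_0,\dots,V_I$. Let $B_i$ be the bound for $V_i$, and use $\lceil JB_i\rceil$ samples in step $i$. The numbers $I$ and $J$ depend on $l$ and are chosen in Step 3.

There are two versions. Each has a regression target $\psi_l$ and a noise bound $\sigma$.

- **Grid-blind.** Let $V_i$ be the trigonometric polynomials in $a$ of degree below $2^i$ in each variable, and let $\psi_l=\bar f_l$. The noise $f_l-\psi_l$ has mean zero given $a$, and norm at most $\sigma=Ch_l^\beta$. This learner is linear.
- **Unrestricted.** Tensor these spaces with $\operatorname{span}\{1,\xi(s/h_{l-1}),\xi(s/h_l)\}$, where $h_0=1$. Let $\psi_l=f_l$ and $\sigma=0$.

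The second factor is obtained from one fixed space of bounded functions by the measure-preserving substitution $s\mapsto2^{l-1}s$. So in both versions we may take $B_i=C2^{iD}$.

Let $\Pi_i$ be the orthogonal projection onto $V_i\otimes\mathcal U$, with $\Pi_{-1}=0$. Put $\psi_0=0$, $\delta=\psi_l-\psi_{l-1}$, and $d=h_l^\beta$. The definition of $\mathcal P_\xi$ and the embedding of $\mathcal H$ in $H^\nu$ give

$$
\|\delta-\Pi_i\delta\|\le Cd\,2^{-i\nu},\qquad i\ge-1. \tag{A.7}
$$

**Step 2: one level.** Condition on $\hat f_{l-1}$. Put $e=\psi_{l-1}-\hat f_{l-1}$ and $u=e+\delta$. Let $u_i\in V_i\otimes\mathcal U$ be the sum of the updates in steps $0,\dots,i$, with $u_{-1}=0$.

Given the earlier steps, $u_i$ has mean

$$
u_{i-1}+\Pi_i(u-u_{i-1})=\Pi_iu .
$$

Its conditional variance is at most $J^{-1}(\|u-u_{i-1}\|^2+\sigma^2)$.

Put $y_i=\mathrm E\|u_i-\Pi_iu\|^2$, so that $y_{-1}=0$. By orthogonality and (A.7),

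$$
y_i\le J^{-1}\big(y_{i-1}+2\|e\|^2+Cd^24^{-i\nu}+\sigma^2\big).
$$

If $J\ge2\cdot4^\nu$, summing the geometric series gives

$$
y_I\le\frac2J\big(2\|e\|^2+\sigma^2\big)+Cd^24^{-I\nu}.
$$

Young's inequality also gives

$$
\|u-\Pi_Iu\|^2\le(1+1/L)\|e\|^2+CLd^24^{-I\nu}.
$$

Since $\psi_l-\hat f_l=u-u_I$, the last two bounds add up to

$$
\mathrm E\|\psi_l-\hat f_l\|^2\le\Big(1+\frac1L+\frac4J\Big)\mathrm E\|\psi_{l-1}-\hat f_{l-1}\|^2+CLd^24^{-I\nu}+\frac{2\sigma^2}J. \tag{A.8}
$$

**Step 3: the budget.** Let $I\ge0$ be minimal with $2^{I\nu}\ge Ld/\varepsilon$, and let

$$
J=2\cdot4^\nu L\,(1+\sigma^2/\varepsilon^2).
$$

In (A.8), the factor is then at most $1+3/L$ and the additive terms are at most $C\varepsilon^2/L$. Iterating over the $L$ levels gives $\mathrm E\|\psi_L-\hat f_L\|^2\le C\varepsilon^2$. Since $\|\psi_L-F\|\le C\varepsilon$, we obtain $g\le C\varepsilon$.

At every level $2^{-\beta}\varepsilon\le d\le1$, and one sample costs $d^{-\rho}$. The cost of the level is therefore at most

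$$
CL^{1+p}\,d^{-\rho}\,(d/\varepsilon)^p\,(1+\sigma^2/\varepsilon^2).
$$

Maximize over $d$ and sum over the $L$ levels. Up to logarithms, the exponent is $\max(\rho,p)$ for the unrestricted version, which proves (a). For the grid-blind version it is $\max(\rho,p+2)$.

For (b), run the grid-blind version on level $L$ alone. Then $e=0$, $\delta=\bar f_L$, and $\sigma\le C\varepsilon$, and (A.7) holds with $d=1$. This uses at most $CL^{1+p}\varepsilon^{-p}$ samples, each of cost at most $C\varepsilon^{-\rho}$.

The cheaper of these two linear grid-blind learners has exponent

$$
\min\{p+\rho,\ \max(\rho,p+2)\}=\max\{\rho,\ p+\min(\rho,2)\}.
$$

This proves (c) and the last assertion of (d).

Finally, suppose that inputs may be moved to $s=0$ before solving. The grid-blind spaces can then be used with $\psi_l=f_l(\cdot,0)$ and $\sigma=0$. The same computation gives the exponent $\max(p,\rho)$, as stated after Theorem 3.4. ∎
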